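# A Short Proof of the Bernstein–von Mises Theorem for KSD-Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

KSD-Bayes replaces the log-likelihood in Bayes' rule by a squared kernel Stein discrepancy, so that inference can proceed without a normalisation constant. Its main theoretical guarantee, due to Matsubara, Knoblauch, Briol and Oates, is an almost sure Bernstein–von Mises theorem in total variation. We give a short, self-contained proof of that theorem under the original hypotheses. The key step is an elementary inequality comparing increments of the loss at two scales, which reduces the problem to convergence of the values of the loss. The empirical loss is never differentiated, and neither U-statistic theory nor a general Bernstein–von Mises theorem is invoked.

## 1 Introduction

Many statistical models are known only up to a normalisation constant, and few describe their data exactly. Matsubara et al. (2022a), henceforth MKBO, addressed both difficulties with *KSD-Bayes*, a generalised posterior whose loss is a squared *kernel Stein discrepancy* (KSD). The central result of their asymptotic theory is their Theorem 2. It states that the centred and rescaled generalised posterior converges almost surely (a.s.) in total variation to a Gaussian, whether or not the model is well-specified.

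The original proof treats the loss as a double sum over the data. It bounds three derivatives of this sum, proves convergence of the Hessians using the strong law for U-statistics, and then applies a general theorem of Miller (2021). Eleven lemmas are needed along the way.

This paper proves the same theorem from two short lemmas: (1) the loss converges uniformly; (2) the increment of the loss at distance $t$ from its minimiser, divided by $t^2$, hardly depends on $t$ when $t$ is small. The posterior lives at the scale $n^{-1/2}$, which (1) alone cannot resolve. By (2), however, we may compute at a small *fixed* scale, where (1) applies. This one device supplies both the Gaussian limit and the dominating function needed to integrate it. Beyond calculus and basic integration theory, the only tools are the Riesz representation theorem and the scalar strong law of large numbers.

Section 2 fixes the setting. Section 3 states the results and explains how they relate to the other theorems of MKBO, and Section 4 compares the argument with earlier work. All proofs are in the Supplementary Material. Results of MKBO are numbered as in their arXiv version.

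## 2 Background

We begin by recalling the objects involved, under the conventions of MKBO.

**Standing Assumptions 1:** The data $x_1,x_2,\dots$ are independent draws from a Borel probability measure $\mathbb P$ on a locally compact Hausdorff space $\mathcal X$. Parameters range over a bounded, open, convex set $\Theta\subset\mathbb R^p$.

### 2.1 Notation

The Euclidean norm is written $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to a Hilbert space $\mathcal H$. We write $\mathbb P_n$ for the empirical distribution of $x_1,\dots,x_n$, and $X$ for a generic draw from $\mathbb P$. All derivatives are with respect to $\theta$, and $\partial^r$ stands for any partial derivative $\partial_{j_1}\cdots\partial_{j_r}$ of order $r$.

### 2.2 Stein Discrepancy

Let $\{\mathbb P_\theta:\theta\in\Theta\}$ be a statistical model, which need not contain $\mathbb P$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a matrix-valued kernel $K$. A *Stein operator* for $\mathbb P_\theta$ is a linear map $\mathcal S_\theta$ sending each $h\in\mathcal H$ to a real function with mean zero under $\mathbb P_\theta$. The associated discrepancy (Gorham and Mackey, 2015; Chwialkowski et al., 2016; Liu et al., 2016) is
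$$
\operatorname{KSD}(\mathbb P_\theta\|\mathbb Q):=\sup_{\|h\|\le1}\Big|\int\mathcal S_\theta[h]\,\mathrm d\mathbb Q\Big| .
$$
The *Stein kernel* $\mathcal S_\theta\mathcal S_\theta K$ is obtained by applying $\mathcal S_\theta$ to each argument of $K$.

**Standing Assumptions 2:** For all $\theta$ and $x$, the functional $h\mapsto\mathcal S_\theta[h](x)$ is continuous on $\mathcal H$, and $\mathbb E[\mathcal S_\theta\mathcal S_\theta K(X,X)]<\infty$. As in MKBO, the functions $\mathcal S_\theta[h]$, the Stein kernels and the suprema in Assumption 1 below are understood to be measurable.

If two continuous linear functionals are applied to the two arguments of $K$, the reproducing property shows that the result is the inner product of their Riesz representers. Thus, if $\xi(\theta,x)$ represents $h\mapsto\mathcal S_\theta[h](x)$, then
$$
\mathcal S_\theta\mathcal S_\theta K(x,x')=\langle\xi(\theta,x),\xi(\theta,x')\rangle .
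$$
Put $g_n(\theta):=\frac1n\sum_{i=1}^n\xi(\theta,x_i)$, and let $g(\theta)$ represent the continuous functional $h\mapsto\mathbb E[\mathcal S_\theta[h](X)]$. Directly from the definition of KSD,
$$
f_n(\theta):=\operatorname{KSD}^2(\mathbb P_\theta\|\mathbb P_n)=\|g_n(\theta)\|^2,\qquad
f(\theta):=\operatorname{KSD}^2(\mathbb P_\theta\|\mathbb P)=\|g(\theta)\|^2 .
$$

### 2.3 Generalised Bayesian Inference

A generalised posterior (Chernozhukov and Hong, 2003; Bissiri et al., 2016) reweights a prior density $\pi$ by the exponential of a negative loss. The KSD-Bayes posterior is
$$
\pi_n^D(\theta)\propto\pi(\theta)\exp\{-nf_n(\theta)\},\qquad\theta\in\Theta .
$$
A fixed weight $\beta>0$ in the exponent can be absorbed into $K$, so we omit it.

## 3 Theoretical Assessment

Section 3.1 presents the two lemmas, Section 3.2 the main theorem, and Section 3.3 the scope of the argument. Assumptions 1, 2 and 3 below are, respectively, Assumption 2 (with $r_{\max}=3$), Assumption 3 and part (1) of Assumption 4 in MKBO.

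### 3.1 The Empirical Loss and its Minimisers

**Assumption 1.** For every partial derivative $\partial^r$ with $0\le r\le3$:

1. $\theta\mapsto\partial^r\mathcal S_\theta[h](x)$ exists and is continuous, for all $h$ and $x$;
2. $h\mapsto\partial^r\mathcal S_\theta[h](x)$ is a continuous linear functional, for all $\theta$ and $x$;
3. $\mathbb E\big[\sup_{\theta\in\Theta}(\partial^r\mathcal S_\theta)(\partial^r\mathcal S_\theta)K(X,X)\big]<\infty$.

The quantity under the supremum in part 3 is the squared norm of the functional in part 2. Define
$$
m(x):=\sum_{r=0}^3\ \sum_{j_1,\dots,j_r}\ \sup_{\theta\in\Theta}\ \sup_{\|h\|\le1}\big|\partial_{j_1}\cdots\partial_{j_r}\mathcal S_\theta[h](x)\big| .
$$
Then $M:=\mathbb E[m(X)]$ is finite, and $M_n:=\frac1n\sum_{i=1}^nm(x_i)\to M$ a.s. by the strong law. For unit vectors $e_1,\dots,e_r\in\mathbb R^p$,
$$
\big|(e_1\cdot\nabla)\cdots(e_r\cdot\nabla)\,\mathcal S_\theta[h](x)\big|\le m(x)\,\|h\|,\qquad0\le r\le3. \tag{1}
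$$
Average (1) over $x$ for $r=0,1$, and use the convexity of $\Theta$. This shows that $g_n$ is bounded by $M_n$ and $M_n$-Lipschitz, and that $g$ is bounded by $M$ and $M$-Lipschitz. In particular, $f$ is bounded and continuous.

**Lemma 1 (Uniform Convergence).** *Under Assumption 1,*
$$
\varepsilon_n:=\sup_{\theta\in\Theta}|f_n(\theta)-f(\theta)|\xrightarrow{\text{a.s.}}0 .
$$

A direct proof is given in Appendix A.1. The rest of the argument is deterministic, and rests on the following inequality.

**Lemma 2 (Change of Scale).** *Let Assumption 1 hold, let $\theta_n$ minimise $f_n$ over $\Theta$, and put $\Delta_n(v):=f_n(\theta_n+v)-f_n(\theta_n)$. If $|e|=1$, $0<t\le s\le1$ and $\theta_n+se\in\Theta$, then*
$$
\left|\frac{\Delta_n(te)}{t^2}-\frac{\Delta_n(se)}{s^2}\right|\le20\,M_n^2\,s .
$$

See Appendix A.2 for the proof.

### 3.2 Bernstein–von Mises

Two more hypotheses are needed, one on identifiability and one on the prior.

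**Assumption 2.** Almost surely, $f_n$ has a minimiser $\theta_n\in\Theta$ for all large $n$. There is a point $\theta_*\in\Theta$ with $f(\theta_*)<\inf\{f(\theta):\theta\in\Theta,\ |\theta-\theta_*|\ge\epsilon\}$ for every $\epsilon>0$.

**Assumption 3.** The prior density $\pi$ is continuous and positive at $\theta_*$.

The Hessian $H_*:=\nabla^2f(\theta_*)$ exists under Assumption 1. For completeness, Appendix B.1 checks that $f$ is twice differentiable at $\theta_*$.

**Theorem 1 (Bernstein–von Mises; MKBO, Theorem 2).** *Let Assumptions 1–3 hold and let $H_*$ be nonsingular. Write $\hat\pi_n^D$ for the density on $\mathbb R^p$ of $\sqrt n(\theta-\theta_n)$ when $\theta\sim\pi_n^D$, and $\phi$ for the density of $\mathcal N(0,H_*^{-1})$. Then*
$$
\int_{\mathbb R^p}\big|\hat\pi_n^D(u)-\phi(u)\big|\,\mathrm du\xrightarrow{\text{a.s.}}0 .
$$

The theorem is deduced from Lemmas 1 and 2 in Appendix A.3.

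**Remark 1.** Part 3 of Assumption 1 amounts to $\mathbb E[m(X)^2]<\infty$. Given the standing assumptions, the proof uses only $\mathbb E[m(X)]<\infty$. It does not require $\mathcal H$ to be separable or $\pi$ to be bounded.

### 3.3 Scope and Limitations

The main text of MKBO contains two other theorems. Their Theorem 3, on bias-robustness at a fixed sample size, has a separate and already brief proof, which we do not revisit.

Their Theorem 1 concerns posterior consistency. Under Assumptions 1–3, consistency follows at once from Lemma 1. For $\eta>0$,
$$
\int_{\{f>f(\theta_*)+2\eta\}}\pi_n^D\ \le\ \frac{\exp\{-n(\eta-2\varepsilon_n)\}}{\int_{\{f\le f(\theta_*)+\eta\}}\pi}\ \xrightarrow{\text{a.s.}}\ 0,
$$
and since $f$ is bounded, $\int f\,\pi_n^D\to f(\theta_*)$ a.s. MKBO state a finite-sample bound for this convergence without assuming any regularity in $\theta$. We do not recover that bound, and Appendix B.2 shows that it fails in that generality. Their Bernstein–von Mises theorem does not depend on it.

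## 4 Conclusion

The existing routes to Theorem 1 that we know of are of two kinds.

1. One can verify the hypotheses of Miller (2021, Theorem 4), which include convergence of the empirical Hessians. This is the route of MKBO, who draw on Hoeffding (1961) and Davidson (1994) to do so.
2. One can use Miller (2021, Theorem 5), which deduces convergence of the Hessians from uniformly bounded third derivatives. One must then still show that $f_n$ has such derivatives and establish its convergence. The cited theorem itself rests on Theorems 4, 6 and 7 of that paper.

Results for related losses also build on Miller's theorems (Pacchiardi and Dutta, 2021; Matsubara et al., 2022b; Fujisawa et al., 2026). Versions for normalised and weighted KSD appear in Weinstein and Miller (2023) and Afzali et al. (2025).

The present proof needs no derivative of $f_n$ or of the Stein kernel, and no limit theorem for derivatives. Consistency of $\theta_n$, the tail estimate and the Gaussian domination all come from a single lower bound, inequality (3) below, together with Lemma 2.

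Several ingredients are borrowed. That function values and a third-order bound control second-order behaviour is the principle behind the Landau–Kolmogorov inequalities. Theorem 7 of Miller (2021) is a form of this principle, and is the closest precedent for Lemma 2. Oates (2022) analyses minimum kernel discrepancy estimators through a strong law for mean embeddings. The passage along square integers in Lemma 1 is a classical device usually attributed to Rajchman. The final integration is Laplace's method, which also underlies Miller's Theorem 4. Our contribution is to derive the change of scale directly from the squared-norm form of the loss, and to show that it replaces the remaining machinery.

---

# Supplementary Material

Appendix A proves the two lemmas and the theorem. Appendix B checks that $H_*$ exists and gives the example mentioned in Section 3.3.

## A Proofs of Theoretical Results

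### A.1 Proof of Lemma 1 (Uniform Convergence)

Fix $\theta$. By independence and the definition of $g$, the inner product of $\xi(\theta,x_i)-g(\theta)$ and $\xi(\theta,x_j)-g(\theta)$ has mean zero when $i\ne j$. Hence
$$
\mathbb E\|g_n(\theta)-g(\theta)\|^2\le\frac{\mathbb E\|\xi(\theta,X)\|^2}{n}.
$$
This is summable along $n=k^2$, so $g_{k^2}(\theta)\to g(\theta)$ a.s. For general $n$, put $N:=\lfloor\sqrt n\rfloor^2$. Then $N/n\to1$ and
$$
\Big\|g_n(\theta)-\frac Nng_N(\theta)\Big\|\le\frac1n\sum_{N<i\le n}m(x_i)=M_n-\frac NnM_N\xrightarrow{\text{a.s.}}0 .
$$
Thus, almost surely, $g_n\to g$ at every rational point of $\Theta$.

For each $\delta>0$, the bounded open set $\Theta$ has a finite $\delta$-net of such points. Since $g_n-g$ is $(M_n+M)$-Lipschitz, it follows that $\limsup_n\sup_\Theta\|g_n-g\|\le2M\delta$. Let $\delta\downarrow0$ and use $|f_n-f|\le(M_n+M)\|g_n-g\|$. ∎

### A.2 Proof of Lemma 2 (Change of Scale)

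For $r=0,1,2$, let $a_r\in\mathcal H$ represent the functional $h\mapsto\frac1{r!}(e\cdot\nabla)^r\langle h,g_n(\theta)\rangle|_{\theta=\theta_n}$. By (1), $\|a_r\|\le M_n$.

Let $|\tau|\le1$ with $\theta_n+\tau e\in\Theta$. Apply Taylor's theorem to the real function $\tau\mapsto\langle h,g_n(\theta_n+\tau e)\rangle$, bound the remainder by (1), and take the supremum over $\|h\|\le1$. This gives
$$
g_n(\theta_n+\tau e)=a_0+\tau a_1+\tau^2a_2+\tau^3a_3(\tau),\qquad\|a_3(\tau)\|\le M_n .
$$
The squared norm of the right side is a sum of sixteen inner products, ten of which carry a factor $\tau^k$ with $k\ge3$. As $\|a_0\|^2=f_n(\theta_n)$, there are real numbers $b,c$, independent of $\tau$, such that
$$
|\Delta_n(\tau e)-b\tau-c\tau^2|\le10M_n^2|\tau|^3 .
$$
Since $\Theta$ is open, small $\tau$ of both signs are allowed, so $\Delta_n\ge0$ forces $b=0$. Therefore $\Delta_n(te)/t^2$ and $\Delta_n(se)/s^2$ both lie within $10M_n^2s$ of $c$. ∎

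### A.3 Proof of Theorem 1 (Bernstein–von Mises)

Since $\theta_*$ is an interior minimiser, the nonsingular matrix $H_*$ is positive definite, and
$$
f(\theta_*+v)-f(\theta_*)=\tfrac12v\cdot H_*v+o(|v|^2). \tag{2}
$$
Hence there is $\lambda>0$ with $f(\theta)-f(\theta_*)\ge3\lambda|\theta-\theta_*|^2$ on all of $\Theta$. This follows from (2) near $\theta_*$, and from Assumption 2 and the boundedness of $\Theta$ elsewhere.

Fix a data sequence for which $M_n\to M$, $\varepsilon_n\to0$ and $\theta_n$ eventually exists. Almost every sequence has these properties. Put $C:=20\sup_nM_n^2$. Choose $\rho\in(0,1]$ so small that $C\rho\le\lambda$, the closed ball of radius $2\rho$ about $\theta_*$ lies in $\Theta$, and $\pi$ is bounded on that ball, say by $A$.

**Part (a): Lower bounds.** Since $f_n(\theta_n)\le f_n(\theta_*)$,
$$
f_n(\theta)-f_n(\theta_n)\ge3\lambda|\theta-\theta_*|^2-2\varepsilon_n,\qquad\theta\in\Theta. \tag{3}
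$$
Taking $\theta=\theta_n$ shows that $\theta_n\to\theta_*$. So for all large $n$ we have $|\theta_n-\theta_*|\le\rho$, and (3) gives
$$
\Delta_n(v)\ge2\lambda\rho^2\qquad\text{whenever }|v|\ge\rho\text{ and }\theta_n+v\in\Theta. \tag{4}
$$
Lemma 2, with $s=\rho$ and $t=|v|$, carries this bound to every smaller scale:
$$
\Delta_n(v)\ge(2\lambda-C\rho)|v|^2\ge\lambda|v|^2\qquad\text{whenever }|v|\le\rho. \tag{5}
$$

**Part (b): Pointwise limit.** Fix $u\ne0$, and put $e:=u/|u|$ and $t_n:=|u|/\sqrt n$. For fixed $s\in(0,\rho]$ we have $\Delta_n(se)\to f(\theta_*+se)-f(\theta_*)$, because $\varepsilon_n\to0$, $\theta_n\to\theta_*$ and $f$ is continuous. By Lemma 2,
$$
\limsup_{n\to\infty}\left|\frac{\Delta_n(t_ne)}{t_n^2}-\frac{f(\theta_*+se)-f(\theta_*)}{s^2}\right|\le Cs .
$$
Letting $s\downarrow0$ and using (2), we obtain
$$
n\,\Delta_n(u/\sqrt n)\to\tfrac12u\cdot H_*u , \tag{6}
$$
which also holds trivially at $u=0$.

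**Part (c): Integration.** The density $\hat\pi_n^D$ is proportional to
$$
q_n(u):=\pi(\theta_n+u/\sqrt n)\exp\{-n\Delta_n(u/\sqrt n)\},
$$
taken to be zero when $\theta_n+u/\sqrt n\notin\Theta$. By (6) and Assumption 3, $q_n$ converges pointwise to $q(u):=\pi(\theta_*)\exp(-\frac12u\cdot H_*u)$. By (5) and (4) respectively,
$$
q_n(u)\le A\exp(-\lambda|u|^2)\ \text{ for }|u|\le\rho\sqrt n,\qquad
\int_{|u|>\rho\sqrt n}q_n\le n^{p/2}\exp(-2\lambda\rho^2n)\to0,
$$
where the second bound uses $\int\pi=1$. Dominated convergence, applied to $q_n\mathbf 1\{|u|\le\rho\sqrt n\}$, now gives $q_n\to q$ in $L^1(\mathbb R^p)$. In particular $\int q_n\to\int q>0$, and so $\hat\pi_n^D=q_n/\int q_n$ converges in $L^1(\mathbb R^p)$ to $q/\int q=\phi$. ∎

## B Auxiliary Theoretical Results

### B.1 Existence of $H_*$

By (1) and dominated convergence, $\theta\mapsto\langle h,g(\theta)\rangle=\mathbb E[\mathcal S_\theta[h](X)]$ is twice continuously differentiable for each $h$. Its first two derivatives obey (1) with $M$ in place of $m(x)$.

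Let $g^{(j)}(\theta)$ represent $h\mapsto\partial_j\langle h,g(\theta)\rangle$. Taylor's theorem, followed by a supremum over $\|h\|\le1$, shows that each $g^{(j)}$ is Lipschitz and that $g$ is differentiable in norm, with partial derivatives $g^{(j)}$. Therefore
$$
\partial_jf(\theta)=2\langle g(\theta)-g(\theta_*),g^{(j)}(\theta)\rangle+2\langle g(\theta_*),g^{(j)}(\theta)\rangle .
$$
The first term pairs a differentiable function vanishing at $\theta_*$ with a continuous one. The second is a partial derivative of the twice continuously differentiable function $2\langle g(\theta_*),g(\cdot)\rangle$. Both are thus differentiable at $\theta_*$. Hence $f$ is twice differentiable there, $H_*$ is symmetric, and the Taylor expansion (2) is valid. ∎

### B.2 Consistency Can Fail Without Regularity

This subsection is not used in the proof of Theorem 1. Theorem 1 of MKBO assumes the standing assumptions, our Assumptions 2 and 3, and that $\{f\le f(\theta_*)+\alpha_1/\sqrt n\}$ has prior mass at least $\exp(-\alpha_2\sqrt n)$. It asserts that, for $\delta\in(0,1]$,
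$$
\Pr\Big(\Big|\int f\,\pi_n^D-f(\theta_*)\Big|>\delta\Big)\le\frac{\alpha_1+\alpha_2+8\sup_\theta\mathbb E\|\xi(\theta,X)\|^2}{\delta\sqrt n}. \tag{7}
$$
Its proof integrates a deviation bound, valid for each fixed $\theta$, against the data-dependent posterior. The following example, which adapts the overfitting construction of Grünwald and Langford (2007), shows that a further hypothesis is needed.

Take $\mathcal X=\mathbb R$ and $K\equiv1$, so that $\mathcal H=\mathbb R$. Let $\mathbb P$ be uniform on $(0,1)$, and let the prior be uniform on $\Theta=(-1,1)$. Write $d_j(x)$ for the $j$th binary digit of $x$, and put $I_j:=[\frac1{j+1},\frac1j)$ for $j\ge1$. For $x\in(0,1)$, set
$$
\xi(\theta,x):=\begin{cases}2+(\theta+\frac12)^2,&\theta\le0,\\10\,d_j(x),&\theta\in I_j,\end{cases}
$$
and set $\xi(\theta,x):=-x$ for all other $x$. Let $\mathbb P_\theta$ have density $p_\theta(x)\propto\exp\int_0^x\xi(\theta,y)\,\mathrm dy$. Then $\mathcal S_\theta[h]:=h\,\xi(\theta,\cdot)$ is a Stein operator, because $\int\xi(\theta,x)p_\theta(x)\,\mathrm dx=\int\frac{\mathrm d}{\mathrm dx}p_\theta(x)\,\mathrm dx=0$.

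The hypotheses of (7) hold:

- We have $f(\theta)=(2+(\theta+\frac12)^2)^2$ for $\theta\le0$ and $f(\theta)=25$ for $\theta>0$. So $\theta_*=-\frac12$ is well separated and $f(\theta_*)=4$.
- The function $f_n$ equals $f$ on $(-1,0]$ and takes finitely many values on $(0,1)$, so it has a minimiser.
- The prior mass condition holds with $\alpha_1=2$ and $\alpha_2=1$, as the interval $|\theta+\frac12|<\frac12n^{-1/4}$ shows.
- We have $\sup_\theta\mathbb E[\xi(\theta,X)^2]=50$, so the right side of (7) tends to zero.

The digits $d_j(x_i)$ are independent fair bits. The probability that no $j\le3^n$ satisfies $d_j(x_1)=\dots=d_j(x_n)=0$ is therefore $(1-2^{-n})^{3^n}\le\exp\{-(3/2)^n\}$, which is summable. Almost surely, then, for all large $n$ the loss $f_n$ vanishes on some $I_j$ of prior mass at least $9^{-n}/4$.

Since $f_n\ge4$ on $(-1,0]$, the posterior mass of that interval is at most $2\cdot9^n\exp(-4n)\to0$. Hence $\int f\,\pi_n^D\to25$ a.s., whereas $f(\theta_*)=4$. This contradicts (7). ∎
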